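# Optimal Karcher loss of random subspaces on Grassmann manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian solvers are often compared on the Karcher mean of $N$ subspaces of dimension $r$ in $\mathbb R^d$. They can stop at different loss values, and the optimal value is unknown. In this paper, we determine it for independent uniform subspaces when $r$ is fixed, $d\to\infty$ and $N/d\to\infty$. The minimum lies $\frac{\pi r}{2}(\gamma_r+o(1))/\sqrt N$ below the expected loss, where $\gamma_r$ is the value of a convex variational problem on $[0,1]$ and $\gamma_1=4\pi/\Gamma(1/4)^2$. The principal subspace of the data attains a strictly smaller constant, and every nearly optimal subspace is asymptotically orthogonal to it. For lines, the ratio of the two constants is the arithmetic–geometric mean of $1$ and $\sqrt2$. The key step reduces the maximum of any isotropic Gaussian polynomial on the Grassmann manifold to that of a spin glass on a sphere, with no convexity assumption.

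## 1 Introduction

The Karcher mean problem for $r$-dimensional subspaces $Q_1,\dots,Q_N$ of $\mathbb R^d$ is $\min_U f(U)$, where $f(U):=\frac1{2N}\sum_{n=1}^N{\rm dist}(U,Q_n)^2$ and ${\rm dist}$ is the geodesic distance. When the data lie in a small ball, the minimizer is unique [2]. When they are widely spread, $f$ is neither convex nor smooth.

Kasai, Sato and Mishra [1] test their *Riemannian stochastic variance reduced gradient* algorithm on this problem and on *principal component analysis* (PCA). For PCA, they plot the optimality gap, since an eigenvalue solver supplies the minimum. For the Karcher mean, no such reference is available, and their solvers end at different losses. This raises two questions. How low can the Karcher loss of unstructured data go? Does the PCA subspace, which is the usual cheap substitute, come close?

Limit theorems for Karcher means on the Grassmann manifold keep the dimension fixed [3]. In high dimension, Montanari and Zhou [4] and Huang, Sellke and Sun [5] study what algorithms can achieve for losses of Gaussian projections. For $r=1$, bounded losses and fixed $N/d$, a variational formula for the free energy is given in [6]. Dembo, Montanari and Sen [7] express the second-order term of extremal cuts through a spin glass, and our answer has a similar form.

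On the sphere, the maximum of a spin glass is known [8, 9, 10]. For $r\ge2$, the covariance becomes a function of a matrix and need not be convex. Mourrat [11] proves an upper bound for such models, and suggests that it could serve in a converse modeled on Talagrand's [12]. Very recently, Chen and Mourrat [13] and Chen [14] identify the free energy of non-convex spherical models through vector- and matrix-valued paths. Reductions to scalar paths under permutation symmetry appear in [15, 16].

In this paper, we answer both questions for every $r$. To this end, we prove that scalar paths suffice on the Grassmann manifold. We follow Talagrand's two-replica scheme, with Mourrat's bound in place of Guerra's [17]. The new ingredient is an estimate that splits over the principal angles between two replicas (Lemmas B.1 and B.2). The same estimate separates the Karcher mean from the PCA subspace.

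Section 2 sets up the two problems, and Section 3 introduces the Gaussian model. Section 4 states the main results, and Section 5 evaluates the constants. The complete proofs of the theorems are in Sections **A**–**D** of the supplementary material.

## 2 Grassmann manifold and two averaging problems

We write $\langle A,B\rangle={\rm tr}A^TB$. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Constants may depend on $r$, but not on $d$ or $N$.

**Grassmann manifold.** A subspace is represented by an orthonormal basis $U\in{\rm St}(r,d)$, that is, a $d\times r$ matrix with $U^TU=I$. If $s_1,\dots,s_r$ are the singular values of $Q^TU$, then ${\rm dist}(U,Q)^2=\sum_j\arccos^2s_j$. For $d\ge2r$, the diameter is $\pi\sqrt r/2$.

**Karcher mean problem.** Let $Q_1,\dots,Q_N$ be independent and uniform on ${\rm St}(r,d)$. The mean $\bar f=\mathbb Ef(U)$ does not depend on $U$. We measure a subspace by its *gain*
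$$W(U)=\frac{2\sqrt N}{\pi r}\big(\bar f-f(U)\big).$$

**PCA problem.** Let $V_N$ maximize $\sum_n\|Q_n^TV\|^2$ over ${\rm St}(r,d)$. It spans a top eigenspace of $\sum_nQ_nQ_n^T$, and is also called the chordal mean.

## 3 Gaussian model on Grassmann manifold

**Kernels.** A *kernel* on $\mathbb R^{D\times D}$ is a polynomial $\xi(R)=\sum_{m=1}^K\langle C_m,R^{\otimes m}\rangle$ with positive semidefinite matrices $C_m$. It defines a centered Gaussian polynomial $H$ on $\mathbb R^{d\times D}$ with
$$\mathbb EH(\sigma)H(\sigma')=d\,\xi(\sigma^T\sigma'/d).$$
A kernel on $\mathbb R^{r\times r}$ is *invariant* if $\xi(O_1RO_2)=\xi(R)$ for all orthogonal $O_1,O_2$. Then $H(\sqrt d\,U)$ is an isotropic field on the Grassmann manifold. Its *profile* $\xi_0(q)=\xi(qI)/r$ is even and has nonnegative coefficients. Define
$$\mathcal E(\xi_0)=\inf_\Phi\frac12\int_0^1\Big(\xi_0''(q)\Phi(q)+\frac1{\Phi(q)}\Big)dq,$$
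where $\Phi$ ranges over positive, concave, nonincreasing functions on $[0,1)$. The arithmetic–geometric mean inequality and the choice of a constant $\Phi$ give
$$\int_0^1\sqrt{\xi_0''}\ \le\ \mathcal E(\xi_0)\ \le\ \sqrt{\xi_0'(1)}.\tag{1}$$

**Covariance of the nuclear norm.** Since $\frac12\arccos^2s=\frac{\pi^2}8-\frac\pi2s+O(s^2)$, the Karcher loss is governed by $\|Q_n^TU\|_*$. Let $Z,Z'$ be independent $r\times r$ standard Gaussian matrices, and set
$$\kappa_r(q)=\frac1r{\rm Cov}\big(\|Z\|_*,\|qZ+\sqrt{1-q^2}Z'\|_*\big),\qquad\gamma_r=\mathcal E(\kappa_r),\qquad\alpha_r=\frac{\mathbb E\|Z\|_*}{r^{3/2}}.$$
The constant $\alpha_r$ also arises in [18].

**Lemma 3.1.** *Let $G$ be a $d\times r$ standard Gaussian matrix. Then*
$${\rm Cov}(\|G^TU\|_*,\|G^TU'\|_*)=\sum_{m\ge2}\xi^{(m)}(U^TU'),$$
*where $\xi^{(m)}$ is an invariant kernel, homogeneous of degree $m$. The profiles sum to $\kappa_r$. We have $\kappa_r'(1)=1$ and $\xi^{(2)}(R)=\alpha_r^2\|R\|^2/2$. For some $m_0\ge4$, the coefficient $b_0$ of $v_1^{m_0}$ in $\xi^{(m_0)}({\rm diag}\,v)$ is positive.*

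*Proof.* Expand the even function $\|Z\|_*$ in Hermite polynomials. Let $T_{m,a}\in(\mathbb R^r)^{\otimes m}$ be its normalized coefficient tensor of degree $m$ with row indices $a$. The degree-$m$ covariance is $\sum_a\langle T_{m,a},R^{\otimes m}T_{m,a}\rangle$, where $R=U^TU'$. This is a kernel, and it is invariant because the nuclear norm is. Also, $r\kappa_r'(1)=\mathbb E\|\nabla\|Z\|_*\|^2=r$.

By invariance, the component of degree two is a multiple of $\|Z\|^2-r^2$. Homogeneity gives ${\rm Cov}(\|Z\|_*,\|Z\|^2)=\mathbb E\|Z\|_*$, so this component is $\alpha_r(\|Z\|^2-r^2)/(2\sqrt r)$.

Finally, the coefficients of the powers $v_1^m$ are the Hermite weights of the conditional mean of $\|Z\|_*$ given the first column. That function is even, Lipschitz and nonconstant, so it is not a polynomial. ∎

In particular, (1) gives $\alpha_r<\gamma_r\le1$.

## 4 Main result: optimal loss analysis

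We first give the optimal value. Throughout, $r$ is fixed, $d\to\infty$ and $N/d\to\infty$.

**Theorem 4.1.** *We have $\max_UW(U)\to\gamma_r$ in $L^1$. Thus*
$$\min_Uf(U)=\bar f-\frac{\pi r}{2\sqrt N}\big(\gamma_r+o_{\mathbb P}(1)\big).$$

*Proof.* We replace $W$ by a Gaussian polynomial and apply Theorem 4.3. See Section **C**. ∎

Next, we compare the optimum with the PCA subspace.

**Theorem 4.2.** *We have $W(V_N)\to\alpha_r$ in probability. Moreover, for each $\varepsilon>0$ there is $c>0$ such that, with probability tending to one,*
$$W(U)\le\gamma_r-c\quad\text{for all $U$ with }\|U^TV_N\|\ge\varepsilon.$$

*Proof.* PCA maximizes the quadratic component of $W$. Resampling the other components moves all near-maximizers to nearly orthogonal positions. See Section **D**. ∎

Hence, the distance between any global Karcher mean and $V_N$ tends to the diameter of the manifold. A solver started at $V_N$ has to travel that far to attain the optimal gain.

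Finally, we state the reduction on which both results rest.

**Theorem 4.3.** *For every invariant kernel $\xi$ on $\mathbb R^{r\times r}$,*
$$\lim_{d\to\infty}\frac1{rd}\,\mathbb E\max_{U\in{\rm St}(r,d)}H(\sqrt d\,U)=\mathcal E(\xi_0).$$

*Proof.* The case $r=1$ is in [9, 10]. For general $r$, we show that overlap matrices stay close to multiples of the identity along an interpolation. See Sections **A** and **B**. ∎

## 5 Explicit comparisons

This section evaluates the constants for lines and for large $r$. The lower bound in (1) is attained whenever $(\xi_0'')^{-1/2}$ is concave, since that function is then an admissible $\Phi$.

**Lines.** Here $\kappa_1''(q)=\frac2\pi(1-q^2)^{-1/2}$, and $(1-q^2)^{1/4}$ is concave. Therefore,
$$\gamma_1=\sqrt{\frac2\pi}\int_0^1\frac{dq}{(1-q^2)^{1/4}}=\frac{4\pi}{\Gamma(1/4)^2}\approx0.956,\qquad\alpha_1=\sqrt{\frac2\pi}\approx0.798.$$
By Gauss's formula, $\gamma_1/\alpha_1\approx1.198$ is the arithmetic–geometric mean of $1$ and $\sqrt2$.

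**Large subspaces.** The gap persists as $r$ grows.

**Proposition 5.1.** *As $r\to\infty$, we have $\alpha_r\to8/(3\pi)\approx0.85$ and $\gamma_r\to\int_0^1\sqrt{\kappa_\infty''}\approx0.98$, where*
$$\kappa_\infty(q)=\frac{32}{\pi^2}\sum_{k\ge1}\frac{k\,q^{2k}}{(4k^2-1)^2}.$$

*Proof.* Let $x_j$ be the singular values of $Z/(2\sqrt r)$. Put $L_k=2\sum_jT_{2k}(x_j)$, where $T_{2k}$ is the Chebyshev polynomial. The covariance formula for real Wishart matrices [19] gives ${\rm Var}\,L_k\to2k$.

The top-degree part of $L_k$ is $r^{-k}{\rm tr}(ZZ^T)^k$. It contains $(1+o(1))r^{2k}/(2k)$ multilinear monomials, indexed by cycles, each with coefficient $2kr^{-k}$. These account for the whole limiting variance. Thus $L_k-\mathbb EL_k$ has Hermite degree exactly $2k$, up to $o(1)$ in $L^2$.

Now $\|Z\|_*/\sqrt r=2\sum_j|x_j|$, and
$$|x|=\frac2\pi+\frac4\pi\sum_{k\ge1}\frac{(-1)^{k+1}}{4k^2-1}T_{2k}(x)\qquad(|x|\le1).$$
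If $g$ is $|x|$ minus a partial sum, the Poincaré inequality and the quarter-circle law give
$$\limsup_r{\rm Var}\Big(2\sum_jg(x_j)\Big)\le\frac4\pi\int_0^1g'(x)^2\sqrt{1-x^2}\,dx.$$
This tends to zero as terms are added. Hence, the coefficients of $\kappa_r$ converge to those of $\kappa_\infty$, which gives the limit of $\alpha_r$.

Since $\kappa_r'(1)=\kappa_\infty'(1)=1$, Scheffé's lemma gives $\kappa_r''\to\kappa_\infty''$ in $L^1$. Comparing coefficients shows that
$$\kappa_\infty''(q)=\frac4{\pi^2}\int_0^1\frac{1+3s^2+2s^2\log s}{1-q^2s^2}\,ds.$$
The numerator is positive. Up to a constant factor, $1/\kappa_\infty''$ is therefore a harmonic mean of concave functions, and so is concave. Its square root is a bounded admissible $\Phi$, which gives the upper limit of $\gamma_r$. The lower limit follows from (1). ∎

## 6 Conclusion

We have determined the optimal Karcher loss of random subspaces, which supplies an asymptotic optimality gap for this benchmark. The PCA subspace misses a fixed fraction of the possible gain and is asymptotically orthogonal to the optimum. We have not treated bounded $N/d$, nor decided whether $\gamma_r=\int_0^1\sqrt{\kappa_r''}$ for each $r\ge2$. For Gaussian polynomials on the sphere, the lower bound in (1) is reached in polynomial time [20]. We make no such claim for the algorithm of [1].

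---

# Supplementary material

## A Upper bound for the Gaussian model

A *path* $Y$ is a nondecreasing step function from $[0,1)$ to the positive semidefinite $D\times D$ matrices. It equals $Y_l$ on $[\zeta_l,\zeta_{l+1})$, where $0=\zeta_0<\dots<\zeta_{k+1}=1$, and we require $Y_0=0$. Two paths are always written on a common partition. Unmarked integrals of paths are over $[0,1)$.

Let $H$ have kernel $\Xi$. Let $z_1,\dots,z_k$ be independent $d\times D$ matrices, where $z_l$ has independent $\mathcal N(0,Y_l-Y_{l-1})$ rows, and put $z=\sum_lz_l$. For a finite measure $\nu$, define
$$X_{k+1}=H(\sigma)+\langle\sigma,z\rangle,\qquad X_k=\log\int e^{X_{k+1}}d\nu(\sigma),$$
$$X_{l-1}=\zeta_l^{-1}\log\mathbb E_{z_l}e^{\zeta_lX_l}\quad(l\le k),\qquad\mathcal F_d(\Xi,Y,\nu)=\mathbb EX_0/d.$$
The Gibbs variational principle, applied at each level, gives
$$d\,\mathcal F_d(\Xi,Y,\nu)=\max\mathbb E\Big[H(\sigma)+\langle\sigma,z\rangle-\sum_{l=1}^{k+1}\frac{{\rm KL}_l}{\zeta_l}\Big].\tag{A.1}$$
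The maximum is over all ways of drawing $z_1,\dots,z_k,\sigma$ successively, given $H$. Here ${\rm KL}_l$ is the relative entropy of the $l$-th conditional law with respect to its Gaussian reference, or to $\nu$ when $l=k+1$. The maximizer has conditional densities $e^{\zeta_l(X_l-X_{l-1})}$. We call it the *Gibbs chain*.

Let $\nu_\Omega$ be the law of $\sqrt d\,V\Omega^{1/2}$, where $V$ is uniform on ${\rm St}(D,d)$. We use two standard facts. The supremum of $\|\nabla H\|$ over a ball of radius $O(\sqrt d)$ has mean $O(\sqrt d)$, and ${\rm St}(D,d)$ has $\varepsilon$-nets of size $(C/\varepsilon)^{dD}$. For $\beta\ge2$, they imply
$$\Big|\frac1d\mathbb E\max_{{\rm supp}\,\nu_\Omega}H-\frac1\beta\mathcal F_d(\beta^2\Xi,0,\nu_\Omega)\Big|\le\frac{C\log\beta}\beta.\tag{A.2}$$

We quote the following result.

**Theorem A.1** ([11, Theorem 3.4 and Proposition 6.6], [21]). *Let ${\rm tr}\,\Omega\le1$, and put*
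$$\bar F_d(t,Y)=t\Xi(\Omega)+\langle\Omega,Y_k\rangle-\mathcal F_d(2t\Xi,2Y,\nu_\Omega).$$
*These functions are $L^1$-Lipschitz in $Y$, uniformly in $d$, and so extend to all integrable monotone paths. Suppose that $\bar F_d(0,\cdot)$ converges pointwise. Then $\liminf_d\bar F_d\ge\Psi$, where $\Psi$ is the viscosity solution of $\partial_t\Psi=\int\Xi(\partial_Y\Psi)$ with that limit as initial value. This equation obeys the comparison principle.*

The nonlinearity is modified in [11, 21], but not on paths $P$ with entries in $[-1,1]$. For such $P$, the affine function $c+\int\langle P,Y\rangle+t\int\Xi(P)$ is a solution. If it lies below $\Psi$ at $t=0$, it therefore does so for all $t$.

For a path $P$ with $P_k\prec\Omega$, put $\Phi_{k+1}=\Omega-P_k$ and $\Phi_l=\Phi_{l+1}+\zeta_l(P_l-P_{l-1})$. Define
$$S_\Omega(P)=\frac12\log\det\Phi_{k+1}+\sum_{l=1}^k\frac1{2\zeta_l}\log\frac{\det\Phi_l}{\det\Phi_{l+1}}.$$
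The next bound is of the type found in [13, 14], and we claim no novelty for it. We prove the form that we need.

**Proposition A.2.** *For all paths $Y$ and $P$ with $P_k\prec\Omega$,*
$$\limsup_d\mathcal F_d(\Xi,Y,\nu_\Omega)+\tfrac12\log\det\Omega\le S_\Omega(P)+\tfrac12\Big[\Xi(\Omega)-\int\Xi(P)\Big]+\tfrac12\Big[\langle\Omega,Y_k\rangle-\int\langle P,Y\rangle\Big].$$

*Proof.* After rescaling $\sigma$, Theorem A.1 reduces the claim to the case $\Xi=0$, provided that the limit exists in that case.

The measure $\nu_\Omega$ in dimension $d+d'$ is an average of rotations of the product of the measures in dimensions $d$ and $d'$. For $\Xi=0$, the quantity $X_0$ is concave in $\nu$, invariant under rotations and additive over products. Hence $d\mathcal F_d$ is superadditive, and $\mathcal F_d$ converges.

Put $\Lambda_1=\Phi_1^{-1}$ and $\Lambda_{l+1}=\Lambda_l+\zeta_l(Y_l-Y_{l-1})$. Write a standard Gaussian $d\times D$ matrix in polar form as $G=\sqrt d\,VM$. Condition on $\|M-I\|\le d^{-1/4}$, an event of probability tending to one. The conditional mean of $M$ is $c_dI$ with $c_d\to1$.

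By Jensen's inequality, replacing $\nu_\Omega$ by the conditional law of $G\Omega^{1/2}/c_d$ can only increase $X_k$. On its support, this law has density
$$e^{o(d)}(2\pi e)^{-dD/2}(\det\Omega)^{-d/2}\exp\tfrac12\langle\Lambda_{k+1},d\Omega-\sigma^T\sigma\rangle.$$
Drop the support restriction, and integrate successively in $\sigma,z_k,\dots,z_1$. This gives
$$2\lim_d\mathcal F_d\le\langle\Lambda_{k+1},\Omega\rangle-D-\log\det(\Lambda_{k+1}\Omega)+\sum_{l=1}^k\frac1{\zeta_l}\log\frac{\det\Lambda_{l+1}}{\det\Lambda_l}.\tag{A.3}$$

Since $\Omega-\int_{\zeta_l}^1P=\Phi_l+\zeta_lP_{l-1}=\Phi_{l+1}+\zeta_lP_l$, summation over the increments of $Y$ yields
$$\langle\Omega,Y_k\rangle-\int\langle P,Y\rangle=\langle\Lambda_{k+1},P_k\rangle+\sum_{l=1}^k\frac{\langle\Lambda_{l+1},\Phi_{l+1}\rangle-\langle\Lambda_l,\Phi_l\rangle}{\zeta_l}.$$
Let $g_l=\langle\Lambda_l,\Phi_l\rangle-D-\log\det(\Lambda_l\Phi_l)\ge0$, and note that $g_1=0$. The claimed bound on $2\lim\mathcal F_d$ exceeds the right side of (A.3) by $\sum_{l=1}^k(\zeta_l^{-1}-\zeta_{l+1}^{-1})g_{l+1}\ge0$. ∎

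## B Reduction to the sphere

Let $\xi$ be an invariant kernel. For a bounded function $x\ge0$ on $[0,1]$ that equals $1$ near $1$, put $\Phi_x(q)=\int_q^1x$ and
$$\mathcal C(\xi_0,x)=\frac12\int_0^1\Big(\xi_0'(q)x(q)+\frac1{\Phi_x(q)}-\frac1{1-q}\Big)dq.$$
Define $\eta_x$ by $\eta_x''=\Phi_x^{-2}$ and $\eta_x(0)=\eta_x'(0)=0$. We use two known facts about this Crisanti–Sommers functional.

- Among distribution functions it has a minimizer $x_*$. The support of $dx_*$ is a compact subset of $[0,1)$ and consists of global minimizers of $\eta_{x_*}-\xi_0$ [8].
- The minimum over distribution functions satisfies $\beta^{-1}\min_x\mathcal C(\beta^2\xi_0,x)\to\mathcal E(\xi_0)$ as $\beta\to\infty$ [9, 10].

The point $0$ also minimizes $\eta_{x_*}-\xi_0$. Indeed, between $0$ and the first support point, the derivative of this function is concave and vanishes at both ends, so it is nonnegative.

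The distribution function of a scalar path $p$ is $x(s)={\rm Leb}\{u:p(u)\le s\}$. Direct integration gives
$$2S_\Omega(p)=\int_0^{s_*}\Big(\int_s^\Omega x\Big)^{-1}ds+\log(\Omega-s_*)\qquad(\max p\le s_*<\Omega).\tag{B.1}$$
Take $P=pI$ and $Y=0$ in Proposition A.2, and approximate $x_*$. We obtain
$$\limsup_d\mathcal F_d(\xi,0,\nu_I)\le r\,\mathcal C(\xi_0,x_*).\tag{B.2}$$

For the converse, we first compare $\xi$ with a sum over singular values. Write $\xi(v)=\xi({\rm diag}\,v)$ for $v\in[0,1]^r$, and put $\delta(v)=\sum_j\xi_0(v_j)-\xi(v)$. Minima $\wedge$ and maxima $\vee$ act on each coordinate.

**Lemma B.1.** *For $\rho\in[0,1]^r$, the function $\bar\delta(s)=\delta(\rho\wedge s)$ is nondecreasing and vanishes at $0$. For $0\le a\le b\le1$,*
$$\delta(a\vee(\rho\wedge b))\le\bar\delta(b)-\bar\delta(a).$$

*Proof.* The polynomial $\xi(v)$ is symmetric. Its coefficients are sums of diagonal entries of the $C_m$, and so are nonnegative. Hence $\partial_j\xi$ is nondecreasing in every coordinate, and $\partial_j\xi(s,\dots,s)=\xi_0'(s)$. For almost every $s\ge a$,
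$$\frac d{ds}\delta(a\vee(\rho\wedge s))=\sum_{j:\rho_j>s}\big[\partial_j\xi(s,\dots,s)-\partial_j\xi(a\vee(\rho\wedge s))\big].$$
This is nonnegative and is largest when $a=0$. Integrate from $a$ to $b$, using $\delta(a,\dots,a)=0$. ∎

We now consider two replicas. Fix scalar paths $p,y$ with $0=p_0<\dots<p_k<1$, let $x$ be the distribution function of $p$, and fix $l\in\{0,\dots,k\}$. Let $\Xi$ be the kernel of $H(\sigma^1)+H(\sigma^2)$.

Define a $2r\times2r$ path $Y^{(l)}$ by its jumps. For $1\le i\le l$, it jumps by $(y_i-y_{i-1})\left(\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right)$ at $\zeta_i/2$. For $i>l$, it jumps by $(y_i-y_{i-1})I_{2r}$ at $\zeta_i$. Finally, put $\Omega_R=\left(\begin{smallmatrix}I&R\\R^T&I\end{smallmatrix}\right)$ and
$$\mathcal T_l(R)=\limsup_d\mathcal F_d(\Xi,Y^{(l)},\nu_{\Omega_R})+\tfrac12\log\det\Omega_R.$$

**Lemma B.2.** *Let $R$ have singular values $\rho_j<1$, and let $0\le\tau\le\zeta_1/2$. For $s\in[0,1)$, put $x^s=x+\tau(1_{[p_l,s)}-1_{[s,p_l)})$. Then*
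$$\mathcal T_l(R)\le\sum_{j=1}^r\Big[2\mathcal C(\xi_0,x^{\rho_j})+y_k-\int py+\tau y_l(\rho_j-p_l)\Big]-\frac{\zeta_1y_l}2\big(\|R\|_*-{\rm tr}R\big).$$

*Proof.* Let $a,b$ be the paths with values in $[0,1]$ whose distribution functions on $[0,1)$ are
$$x_a=x-\tau1_{[0,p_l)},\qquad x_b=\tfrac12\big(x+\tau1_{[p_l,1)}\big).$$
The remaining mass of $b$ is at $1$. Since $x\ge\zeta_1$, we have $x_b\le x_a$, and hence $a\le b$. Moreover, $2x_b-x_a=\tau$. The function $x^s$ equals $2x_b$ below $s$ and $x_a$ from $s$ onward.

Put $w(u)=\rho\wedge b(u)$ and $v(u)=a(u)\vee w(u)$. Write $R=O_1{\rm diag}(\rho)O_2^T$, and define
$$P=\begin{pmatrix}O_1{\rm diag}(v)O_1^T&O_1{\rm diag}(w)O_2^T\\O_2{\rm diag}(w)O_1^T&O_2{\rm diag}(v)O_2^T\end{pmatrix}.$$
In a common eigenbasis, $\Omega_R$ and $P$ have eigenvalues $1\pm\rho_j$ and $v_j\pm w_j$. Both $v_j+w_j$ and $v_j-w_j=(a-\rho_j)_+$ are nondecreasing and start at zero. On the last interval, $w_j=\rho_j$ and $v_j=\rho_j\vee p_k<1$. Thus Proposition A.2 applies to $P$. We estimate its three terms.

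*Entropy term.* The distribution function of $v_j+w_j$ is $x_b(s/2)$ for $s<2\rho_j$, and $x_a(s-\rho_j)$ otherwise. That of $v_j-w_j$ is $x_a(s+\rho_j)$. Changing variables in (B.1) gives
$$S_{\Omega_R}(P)=\sum_j\int_0^1\Big(\frac1{\Phi_{x^{\rho_j}}(q)}-\frac1{1-q}\Big)dq.$$

*Kernel term.* By Lemma B.1,
$$\int\big(\delta(v)+\delta(w)\big)\le\int\big(2\bar\delta(b)-\bar\delta(a)\big)=\int_0^1\bar\delta'(s)\big(1-2x_b(s)+x_a(s)\big)ds\le\delta(\rho).$$
It follows that
$$\begin{aligned}\xi(I)+\xi(\rho)-\int\big(\xi(v)+\xi(w)\big)&\le\sum_j\Big[\xi_0(1)+\xi_0(\rho_j)-\int\big(\xi_0(v_j)+\xi_0(w_j)\big)\Big]\\&=\sum_j\int_0^1\xi_0'\,x^{\rho_j}.\end{aligned}$$
The first two terms therefore total at most $\sum_j2\mathcal C(\xi_0,x^{\rho_j})$.

*Field term.* Let $y^{\rm d}I$ and $y^{\rm o}I$ be the diagonal and off-diagonal blocks of $Y^{(l)}$. Put $\omega_j=(O_2^TO_1)_{jj}\le1$. The term equals
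$$\sum_j\big(y_k+h(\rho_j)\big)-\sum_j(1-\omega_j)\Big(\rho_jy_l-\int w_jy^{\rm o}\Big),$$
where
$$h(s)=sy_l-\int\big[(a\vee(s\wedge b))y^{\rm d}+(s\wedge b)y^{\rm o}\big].$$
We have $w_jy^{\rm o}\le\rho_jy_l$, and $y^{\rm o}=0$ on $[0,\zeta_1/2)$. So the subtracted sum is at least $\frac12\zeta_1y_l(\|R\|_*-{\rm tr}R)$.

For $s=p_l$, the paths $a\vee(s\wedge b)$ and $s\wedge b$ are obtained from $p$ exactly as $y^{\rm d}$ and $y^{\rm o}$ are obtained from $y$. Summing over the intervals gives $h(p_l)=-\int py$. For almost every $s$,
$$h'(s)=y_l-\int_{x_b(s)}^1y^{\rm o}-\int_{x_b(s)}^{x_a(s)}y^{\rm d}.$$
If $s>p_l$, both integrands are at least $y_l$, so $h'\le y_l(2x_b-x_a)=\tau y_l$. If $s<p_l$, both are at most $y_l$, so $h'\ge\tau y_l$. Hence $h(s)\le-\int py+\tau y_l(s-p_l)$. ∎

**Proof of Theorem 4.3.** Adding $\lambda\|R\|^2$ to $\xi$ changes the normalized expected maximum by $O(\sqrt\lambda)$. By the known case $r=1$, the same holds for $\mathcal E$. We may therefore assume that $\xi_0''(0)>0$. It suffices to prove the lower bound matching (B.2) for every such kernel, and then to use (A.2) with $\beta\to\infty$.

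*Step 1: interpolation.* Fix $t_0\in(0,1)$, and put $c_0=(1-t_0)\xi_0''(0)/4$. Approximate $dx_*$ weakly by a measure $dx$ with atoms $0=p_0<\dots<p_k$ in $\{0\}\cup{\rm supp}\,dx_*$. For a close approximation, $\|\eta_x''-\eta_{x_*}''\|_\infty\le2c_0$.

Put $J_t=\eta_x-t\xi_0$ and $y_l=J_t'(p_l)$. Each $p_l$ is a critical point and a global minimizer of $\eta_{x_*}-\xi_0$. Since $J_t=(\eta_{x_*}-\xi_0)+(1-t)\xi_0+(\eta_x-\eta_{x_*})$, we have for $t\le t_0$
$$J_t(s)-J_t(p_l)-y_l(s-p_l)\ge c_0(s-p_l)^2\qquad(0\le s<1).\tag{B.3}$$
Adding two such inequalities gives $y_l-y_i\ge2c_0(p_l-p_i)$ for $l>i$. Also $y_0=0$, so $y$ is a path. Define
$$F_d(t)=\mathcal F_d(t\xi,yI,\nu_I),\qquad A(t)=r\Big[\mathcal C(t\xi_0,x)+\tfrac12\Big(y_k-\int py\Big)\Big].$$

*Step 2: initial value.* At $t=0$, we have $y_l-y_{l-1}=(p_l-p_{l-1})/(\Phi_l\Phi_{l+1})$, where $\Phi_l=\Phi_x(p_{l-1})$. In the proof of Proposition A.2, this means that $\Lambda_l=\Phi_l^{-1}$ and every $g_l$ vanishes. The Gaussian integration in (A.3) then shows that $A(0)=\mathcal F_d(0,yI,\mu')$, where $\mu$ is the standard Gaussian law and
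$$d\mu'=\exp\big(-\tfrac12(\Phi_{k+1}^{-1}-1)(\|\sigma\|^2-dr)\big)d\mu.$$

The Gibbs chain for $\mu'$ has independent Gaussian entries. Completing squares shows that, entrywise, $\Phi_{l+1}(z_1+\dots+z_l)$ is a martingale with variance $p_l$. The last step, which produces $\sigma$, adds variance $1-p_k$. Thus $\sigma$ is standard Gaussian, and replacing $\mu'$ by $\mu$ does not change $\mathbb E\,{\rm KL}_{k+1}$.

Now replace $\sigma$ by $\sqrt d\,\sigma(\sigma^T\sigma)^{-1/2}$. This map sends $\mu$ to $\nu_I$, does not increase relative entropy, and changes $\mathbb E\langle\sigma,z\rangle$ by $o(d)$. By (A.1), $F_d(0)\ge A(0)-o(1)$.

*Step 3: cost of a deviating overlap.* We claim that there is $c>0$ such that, for the kernel $t\xi$ and all $t\le t_0$,
$$\mathcal T_l(R)\le2A(t)-c\|R-p_lI\|^2\qquad(\|R\|_{\rm op}<1).\tag{B.4}$$
By Jensen's inequality, the free energy in $\mathcal T_l$ is bounded above uniformly. Also, $\det\Omega_R=\prod_j(1-\rho_j^2)$. Hence, for a small $\theta\in(0,1-p_k)$, the claim holds for every $c\le c_0$ whenever $\max_j\rho_j>1-\theta$.

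For $s\le1-\theta$, the difference $\Phi_{x^s}-\Phi_x$ vanishes beyond $1-\theta$ and is at most $\tau|s-p_l|$ in absolute value. Expanding $1/\Phi_{x^s}$ gives
$$2\mathcal C(t\xi_0,x^s)\le2\mathcal C(t\xi_0,x)-\tau\big(J_t(s)-J_t(p_l)\big)+\frac{2\tau^2(s-p_l)^2}{(\zeta_1\theta)^3}.$$
Insert this in Lemma B.2, use (B.3) and $y_l\ge2c_0p_l$, and take $\tau>0$ small. The claim follows because
$$\|R-p_lI\|^2=\sum_j(\rho_j-p_l)^2+2p_l\big(\|R\|_*-{\rm tr}R\big).$$

*Step 4: integration over the overlap.* Write $R=(\sigma^1)^T\sigma^2/d$, and let $\nu'=e^{cd\|R-p_lI\|^2}\nu_I\otimes\nu_I$. We claim that
$$\limsup_d\mathcal F_d(t\Xi,Y^{(l)},\nu')\le2A(t).\tag{B.5}$$
Under $\nu_I\otimes\nu_I$, the pair has conditional law $\nu_{\Omega_R}$ given $R$. The density of $R$ is $e^{o(d)}(\det\Omega_R)^{(d-2r-1)/2}$.

Split the range of $R$ into finitely many small cells. If $\zeta$ is the smallest parameter in the recursion, then $e^{\zeta X_0}$ is subadditive in $\nu$, because $(s+s')^e\le s^e+s'^e$ for exponents $e\le1$. So $X_0$ is at most the largest of its values on the cells, plus $O(1)$. Each of these has variance $O(d)$ by Gaussian concentration. It therefore suffices to treat one cell.

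In the representation $\sqrt d\,V\Omega_R^{1/2}$, replace $R$ by a point of the closed cell that maximizes $\det\Omega_R$. The exponent changes by at most $\varepsilon(\sqrt d\|z\|+\sqrt d\sup\|\nabla H\|+d)$, where $\varepsilon\to0$ with the mesh. This costs $O(\varepsilon d)$ in $\mathbb EX_0$, since the cost is convex in $\varepsilon$ and is $O(d)$ at $\varepsilon=1$. Now (B.4) proves (B.5).

*Step 5: concentration of the overlap.* Run the Gibbs chain of $F_d(t)$ up to $z_l$, and then continue with two conditionally independent copies. Denote the resulting expectation by $\mathbb E_l$. Use this strategy in (A.1) for the pair.

A shared level costs ${\rm KL}_i/(\zeta_i/2)$. Every later level costs, in expectation, twice its single-copy amount. Hence
$$\mathcal F_d(t\Xi,Y^{(l)},\nu')\ge2F_d(t)+c\,\mathbb E_l\|R-p_lI\|^2.$$
Together with (B.5), this gives
$$c\,\mathbb E_l\|R-p_lI\|^2\le2\big(A(t)-F_d(t)\big)+o(1).\tag{B.6}$$
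The error is uniformly bounded and tends to zero for each $t$.

*Step 6: conclusion.* Gaussian integration by parts, as in [17, 12], yields
$$F_d'(t)=\tfrac12\big[\xi(I)-r\xi_0'(p_k)\big]-\tfrac12\sum_{l=0}^k(\zeta_{l+1}-\zeta_l)\,\mathbb E_l\big[\xi(R)-\xi_0'(p_l){\rm tr}R\big].$$
The derivative $A'(t)$ is the same expression with $p_lI$ in place of $R$. Invariance gives $\nabla\xi(qI)=\xi_0'(q)I$. So Taylor's formula and (B.6) imply
$$(A-F_d)'\le C(A-F_d)+o(1).$$
By Step 2, Gronwall's inequality and dominated convergence,
$$\liminf_dF_d(t_0)\ge A(t_0)\ge r\,\mathcal C(t_0\xi_0,x).$$
Jensen's inequality gives $F_d(t_0)\le\mathcal F_d(\xi,0,\nu_I)+ry_k/2$. At $t=t_0$, we have $y_k\le\|\eta_x''-\eta_{x_*}''\|_\infty+(1-t_0)\xi_0'(1)$. Let $x\to x_*$ and then $t_0\to1$. This is the lower bound matching (B.2). ∎

## C From random subspaces to the Gaussian model

For a random function $X$ on ${\rm St}(r,d)$ with independent copies $X_n$, put $\mathbb GX=(Nd)^{-1/2}\sum_{n=1}^N(X_n-\mathbb EX)$. For uniform $Q$, define
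$$\ell(U)=\frac{\sqrt d}{\pi r}\Big(\frac{r\pi^2}4-{\rm dist}(U,Q)^2\Big),\qquad\ell_2(U)=\frac{d\|Q^TU\|^2}{2r^{3/2}}.$$
Then $W=\mathbb G\ell$, and $V_N$ maximizes $W_2:=\mathbb G\ell_2$.

For a standard Gaussian $d\times r$ matrix $G$, put $\tilde\ell(U)=\|G^TU\|_*/r$ and $\tilde\ell_2(U)=\|G^TU\|^2/(2r^{3/2})$. Let $(\widehat W,\widehat W_2)$ be the centered Gaussian process with the covariance of $(\mathbb G\tilde\ell,\mathbb G\tilde\ell_2)$. By the proof of Lemma 3.1,
$$\widehat W=\alpha_r\widehat W_2+\widehat W_>,$$
where $\widehat W_>$ is independent of $\widehat W_2$. Let $\widehat W^K$ be the sum of the components of $\widehat W$ of degree at most $K$. It has the law of $H(\sqrt d\,U)/(rd)$ for the kernel $\xi^K=\sum_{m\le K}\xi^{(m)}$.

**Lemma C.1.** *We have $\lim_K\limsup_d\mathbb E\sup|\widehat W-\widehat W^K|=0$. Moreover, for fixed real $\lambda_1,\lambda_2$ and deterministic nonempty compact sets $T_d\subset{\rm St}(r,d)^2$,*
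$$\max_{(U,V)\in T_d}\big(\lambda_1W(U)+\lambda_2W_2(V)\big)-\mathbb E\max_{(U,V)\in T_d}\big(\lambda_1\widehat W(U)+\lambda_2\widehat W_2(V)\big)\to0\quad\text{in }L^1.$$

*Proof.* Call $X$ *regular* if $X(U)$ and $(X(U)-X(U'))/\|U-U'\|$ have uniformly bounded subexponential norms. Apply Bernstein's inequality along nets of mesh $2^{-i}$, which have size $e^{Cdi}$. For $N\ge d$, level $i$ contributes at most $Ci2^{-i}$. Hence, for regular $X$ and $\varepsilon\le1/2$,
$$\mathbb E\sup_{\|U-U'\|\le\varepsilon}|\mathbb GX(U)-\mathbb GX(U')|\le C\varepsilon\log(1/\varepsilon).\tag{C.1}$$
If also ${\rm Var}X(U)\le v$, the Cauchy–Schwarz inequality bounds the $j$-th absolute central moment by $\sqrt v\,C^jj!$. Bernstein's inequality on an $\varepsilon$-net then gives
$$\mathbb E\sup|\mathbb GX|\le C\varepsilon\log(1/\varepsilon)+C_\varepsilon\big(v^{1/4}+\sqrt{d/N}\big).\tag{C.2}$$

The functions $\ell,\ell_2,\tilde\ell,\tilde\ell_2$ are regular. Indeed, $\arccos^2$ is Lipschitz on $[0,1]$, and both $\sqrt d\|Q^TA\|$ and $\|G^TA\|$ have subgaussian norm $O(\|A\|)$. The Gaussian processes with the same covariances, and all sums of their independent components, are regular as well. For centered Gaussian $X$, the process $\mathbb GX$ has the law of $X/\sqrt d$. So (C.2) proves the first assertion.

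Couple $G=\sqrt d\,QM$ by the polar decomposition. Since $M\to I$ in every $L^p$, the expansion of $\arccos^2$ shows that $\ell-\tilde\ell$ and $\ell_2-\tilde\ell_2$ tend to zero in $L^2$, uniformly in $U$. By (C.2), we may use $\tilde\ell,\tilde\ell_2$ in place of $\ell,\ell_2$. By (C.1), we may replace $T_d$ by a net of size $e^{Ld}$, at an error that is small when the constant $L$ is large.

Let $X$ be the centered version of $\lambda_1\tilde\ell(U)+\lambda_2\tilde\ell_2(V)$. Fix $\beta>0$, and put $s=\beta\sqrt{d/N}\to0$. The maximum over the net is within $L/\beta$ of
$$\mathcal M=\frac1{\beta d}\log\sum_{(U,V)}\exp\Big(s\sum_nX_n(U,V)\Big).$$
We replace the $X_n$ one at a time by Gaussian processes with the same covariance, as in [22]. Given the other summands, the part of $\beta d\mathcal M$ that depends on $X_n$ is $\log\langle e^{sX_n}\rangle$. Here $\langle\cdot\rangle$ is an average over the net that is independent of $X_n$.

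The first two derivatives at $s=0$ are $\langle X_n\rangle$ and $\langle X_n^2\rangle-\langle X_n\rangle^2$. Their means are unchanged by the replacement. The third derivative is bounded in absolute value by $8\langle|X_n|^3e^{sX_n}\rangle\langle e^{-sX_n}\rangle$, which has bounded mean for small $s$. The total change in $\mathbb E\mathcal M$ is therefore at most
$$CNs^3/(\beta d)=C\beta^2\sqrt{d/N}\to0.$$
Also, $\mathbb E(\log\langle e^{sX_n}\rangle)^2\le Cs^2$, so the Efron–Stein inequality gives ${\rm Var}\,\mathcal M\le C/d$. Let $d\to\infty$, then $\beta\to\infty$, and finally refine the net. ∎

**Proof of Theorem 4.1.** By Lemma C.1 and Theorem 4.3, it remains to show that $\mathcal E(\xi_0^K)\to\gamma_r$. Clearly $\mathcal E(\xi_0^K)\le\gamma_r\le1$.

Conversely, $(\xi_0^K)''\ge\alpha_r^2$, and concavity gives $\int_0^1\Phi\ge\Phi(0)/2$. So nearly optimal functions $\Phi$ for $\xi_0^K$ are bounded uniformly in $K$. Using them for $\kappa_r$ adds at most $C(\kappa_r-\xi_0^K)'(1)$, which tends to zero. ∎

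## D Comparison with the PCA subspace

We first show that the quadratic component does not locate the maximizers. This is a form of disorder chaos, which is studied on the sphere in [9]. Let $\widehat W^{K,1},\widehat W^{K,2},\dots$ be copies of $\widehat W^K$ that share $\widehat W_2$ and have independent higher components.

**Lemma D.1.** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for all $K\ge m_0$,*
$$\limsup_d\mathbb E\max_{\|U^TU'\|\ge\varepsilon}\big(\widehat W^{K,1}(U)+\widehat W^{K,2}(U')\big)\le2\gamma_r-c.$$

*Proof.* Write $\xi=\xi^K$, $\xi^>=\xi-\xi^{(2)}$ and $s=\varepsilon/(2\sqrt r)$. By Lipschitz continuity, a finite net of overlaps and Gaussian concentration, it suffices to treat the constraint $U^TU'=R$ for each fixed $R$ whose largest singular value satisfies $2s\le\rho_1<1$.

Use the path in the proof of Lemma B.2, with $y=0$ and $\tau=0$. The off-diagonal blocks of the pair kernel now carry only $\xi^{(2)}$. This lowers the kernel term by
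$$\xi^>(\rho)-\int\xi^>(w)\ge\tfrac12x(s)\,b_0(\rho_1^{m_0}-s^{m_0})\ge\tfrac12x(s)\,b_0s^{m_0}.$$
Here we used that $w\le\rho$ everywhere and that $w_1\le s$ on a set of measure $x(s)/2$.

Apply this to $\beta^2\xi$, and approximate its minimizer $x_\beta$ from above by step distribution functions. The upper limit of the pair free energy is at most
$$2r\,\mathcal C(\beta^2\xi_0,x_\beta)-\tfrac12\beta^2b_0s^{m_0}x_\beta(s)-\tfrac12\log\det\Omega_R.$$
By (A.2), it remains to bound $\beta x_\beta(s)$ below, uniformly in $K$ and $\beta\ge1$.

If $dx_\beta$ has no support in $[s,1)$, then $x_\beta(s)=1$. Otherwise, let $q$ be its first support point there, and write $\eta,\Phi$ for the functions associated with $x_\beta$. Both $0$ and $q$ minimize $\eta-\beta^2\xi_0$, so this function and its derivative vanish at $q$. Since $\eta''=\Phi^{-2}$ is nondecreasing and $\xi_0'(1)\le1$,
$$q^2\Phi(0)^{-2}\le2\eta(q)=2\beta^2\xi_0(q)\le\beta^2q^2,$$
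$$\Phi(q)^{-2}-\Phi(0)^{-2}\ge q\eta'(q)-2\eta(q)=\beta^2\big(q\xi_0'(q)-2\xi_0(q)\big)\ge2\beta^2b_0s^{m_0}.$$
Thus $\beta\Phi(0)\ge1$. Also, $\Phi(0)-\Phi(q)\le x_\beta(s)$. If $\beta x_\beta(s)\le1/2$, the mean value theorem bounds $\Phi(q)^{-2}-\Phi(0)^{-2}$ by $16\beta^3x_\beta(s)$. Hence $\beta x_\beta(s)\ge\min(1/2,\,b_0s^{m_0}/8)$. ∎

**Proof of Theorem 4.2.** The kernel of $\widehat W_2$ has profile $q^2/2$. By Lemma C.1 and Theorem 4.3, $W_2(V_N)\to\mathcal E(q^2/2)=1$. For $\lambda>0$, truncation, Theorem 4.3 and (1) give
$$\limsup_d\mathbb E\max\big(\lambda\widehat W_2\pm\widehat W_>\big)\le\sqrt{\lambda^2+1}.$$
Apply Lemma C.1 on the diagonal $U=V$, and evaluate at $V_N$. We obtain
$$|W(V_N)-\alpha_r|\le\sqrt{\lambda^2+1}-\lambda+o_{\mathbb P}(1).$$
Letting $\lambda\to\infty$ proves the first assertion.

For the second, we may assume that $\varepsilon<1$. By Lemma C.1 and $W_2(V_N)\to1$, it suffices to find $c,\lambda>0$, independent of $K\ge m_0$, such that
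$$\limsup_d\mathbb E\max_{\|U^TV\|\ge\varepsilon}\Big(\widehat W^K(U)+\lambda\big(\widehat W_2(V)-1\big)\Big)\le\gamma_r-c.\tag{D.1}$$

Put $M_i(V)=\max\{\widehat W^{K,i}(U):\|U^TV\|\ge\varepsilon/2\}$, and fix an integer $n\ge32r^2/\varepsilon^4$. If $\|U_i^TV\|\ge\varepsilon/2$ for $i=1,\dots,n$, the Cauchy–Schwarz inequality against $VV^T$ gives
$$\frac{n^2\varepsilon^4}{16r}\le\Big\|\sum_iU_iU_i^T\Big\|^2\le nr+n^2\max_{i\ne j}\|U_i^TU_j\|^2.$$
So some pair satisfies $\|U_i^TU_j\|^2\ge\varepsilon^4/(32r)$. Bound that pair by the maximum in Lemma D.1, and the other terms by their unconstrained maxima. These finitely many maxima concentrate, and therefore
$$\mathbb E\sup_V\mathbb E\big[M_1(V)\mid\widehat W_2\big]\le\mathbb E\sup_V\frac1n\sum_{i=1}^nM_i(V)\le\gamma_r-2c+o(1)\tag{D.2}$$
for some $c>0$ independent of $K$.

We can write $\widehat W_2(V)={\rm tr}(V^TAV)/r$, where $A$ belongs to the Gaussian orthogonal ensemble, scaled to have limiting spectrum $[-1,1]$. For small $\omega>0$, let $\mathcal V=\{V:\widehat W_2(V)\ge1-\omega\}$. With probability tending to one, the columns of every $V\in\mathcal V$ lie within $O(\omega^{1/4})$ of the spectral subspace of $A$ above $1-\sqrt\omega$. By the semicircle law, $\mathcal V$ then has an $\varepsilon/2$-net, determined by $A$, of size at most $e^{\chi(\omega)d}$, where $\chi(\omega)\to0$ as $\omega\to0$.

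Given $A$, each $M_1(V)$ is subgaussian about its mean with variance proxy $C/d$, uniformly in $K$. By (D.2), its maximum over the net has mean at most $\gamma_r-2c+C\sqrt{\chi(\omega)}+o(1)$. Choose $\omega$ so that $C\sqrt{\chi(\omega)}\le c$, and set $\lambda=c/\omega$.

If $V\in\mathcal V$ and $\|U^TV\|\ge\varepsilon$, then $\|U^TV'\|\ge\varepsilon/2$ for a net point $V'$. The objective in (D.1) is then at most $M_1(V')+\lambda(\max\widehat W_2-1)$, and the last term tends to zero. If $V\notin\mathcal V$, the objective is at most $\max\widehat W^K-c$. In both cases, concentration gives the bound $\gamma_r-c+o_{\mathbb P}(1)$. All these maxima are bounded in $L^2$, so (D.1) follows. ∎
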